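# Learning the Max-Min Throughput of a Decentralized Cognitive Radio Network in Presence of Adaptive Jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users (SUs) of an infrastructure-less cognitive radio network must share unknown channels without a control link. Sawant, Kumar, Hanawal and Darak gave a constant regret guarantee for this problem when jammers follow one prescribed random strategy. We extend it to adaptive jammers. After an initial learning period, the jammers may attack any $J$ channels in every slot, knowing the channel statistics, the algorithm and the entire past. We identify the largest throughput that $N>J$ SUs can then secure, and give a distributed algorithm that learns it without knowing $N$ or $J$. With high confidence, its regret is constant against the prescribed jammers, under gap conditions. Against every jamming strategy it is $O(\log T)$ for almost all channel statistics and $\tilde O(\sqrt T)$ for all of them. Lower bounds show that both rates are needed, the second up to logarithms.

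## 1 Introduction

In a cognitive radio network, SUs transmit on licensed channels while the primary users are absent. Without a central controller, they have to learn which channels are often vacant and how to avoid each other. Jammers make both tasks harder, because a jammed transmission looks like a collision between SUs.

Sawant et al. [1] study $N$ SUs and $J<N$ jammers on $K$ channels, with $N$ and $J$ unknown. Their jammers hop uniformly during a learning period and then attack random subsets of the $N$ best channels. Their main theorems bound the regret, with probability $1-\delta$, by

$$O\Big(N\big(K^2/\theta+K/\epsilon^2\big)\log(K/\delta)\Big),\tag{1}$$

where $\theta$ and $\epsilon$ are known lower bounds on the average vacancy and on a gap between channels.

This attack is regarded in [1] as the worst one, but other attacks do much more damage. The SUs of [1] end up hopping deterministically, so jammers who follow them destroy $J$ transmissions in every slot. On $K=dN$ channels of vacancy probability $\mu$, this leaves throughput $(N-J)\mu$. SUs who randomize over disjoint groups of $d$ channels would secure $(N-J/d)\mu$.

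We therefore allow every attack. Our benchmark is the max-min throughput $V$, the most that SUs who know all parameters can secure. Our results are as follows.

- For SUs who know $N$, $J$ and distinct ranks, we give the algorithm CAJ (Coordination in presence of Adaptive Jammers). Against every jammer, its expected regret is $O(\log T)$ for almost every instance. For every instance it is $O(N\sqrt{KT\log(KT)})$ plus lower-order terms (Theorem 1).
- For SUs who know none of these, as in [1], we give CAJ-U. It attains (1) against the jammers of [1], relative to a benchmark at least as large. It also attains both rates above, whatever the jammers do after the learning period (Theorem 2, the main result).
- Against adaptive jammers, constant regret is impossible even with high probability. Order $\log T$ is necessary wherever $V$ is curved as a function of the channel statistics, and order $\sqrt T$ is necessary in the worst case (Theorem 3 and Proposition 1).
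- SUs without ranks cannot in general attain $V$ if the learning period is removed (Proposition 2).

Two ideas drive the upper bounds. First, each SU corrects its own hopping probabilities from its own acknowledgments, which cancels the first-order effect of estimation errors on the whole team. Second, $J<N$ suffices for the SUs to reach agreement under permanent jamming, with the primary traffic serving as a common coin.

Section 2 gives the model. Sections 3 and 4 present CAJ and CAJ-U, Section 5 proves the lower bounds, and Section 6 concludes.

**Related Work:** Musical Chairs [2] and signalling by planned collisions [3] are basic tools for multi-player bandits, and we use both. The closest work on attacks is by Mahesh et al. [4], who show that the algorithms of [1] suffer linear regret under other attacks. Their own bounds, like those of [5], grow linearly with the number of attacked slots, so they say nothing about jammers who never stop.

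Gan [6] obtains $\tilde O(N^{3/2}\sqrt{KT})$ regret against the best fixed set of channels, for labeled players and an oblivious adversary. Against adaptive adversaries that benchmark is unattainable [7]. We use the team-maxmin value of von Stengel and Koller [8] instead.

For a single learner, regret relative to the value of a game was bounded by $\tilde O(\sqrt T)$ through optimism in [9]. Polylogarithmic bounds were proved by Maiti et al. [10] and Zhang [11], who assume that the opponent's actions are observed. Our tracking step shares with [10] the idea of making small corrections around an estimated optimum. Here, however, there are $N$ learners, their joint objective is not concave, and none of them observes the jammed set. We know of no earlier logarithmic or square-root bound relative to $V$ in this setting.

Our agreement step adapts Rabin's random threshold method [12]. Deriving a common starting time from agreement follows Burns and Lynch [13]. Lemma 3 uses the step-size analysis of [14], and Theorem 3 follows the pattern of Rissanen's lower bound [15].

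## 2 Network Model

Let $1\le J<N<K$. Channel $k$ is vacant in slot $t$ if $X_k(t)=1$. The $X_k(t)$ are independent Bernoulli variables with unknown means $\mu_k$, written $1-p_k$ in [1]. We write $\mu_{(i)}$ for the $i$-th largest mean.

In each slot, an SU selects one channel and senses it without error. It transmits if the channel is vacant, unless it has chosen to be silent. Simultaneously, the jammers select a set $S_t$ of at most $J$ channels. A transmission succeeds if its channel is outside $S_t$ and no other SU transmits there. The SU learns whether it succeeded, but not the cause of a failure.

The SUs share a clock and have independent private coins. They know $K$, the horizon $T$, and a number $\theta>0$ such that

$$\text{(A1)}\quad \tfrac1K\textstyle\sum_k\mu_k\ge\theta,\qquad\qquad \text{(A2)}\quad \theta\le\mu_k\le1-\theta\ \text{ for at least one }k .$$

Condition (A1) is from [1]. Silence and (A2) are our additions, and neither is needed to recover (1). Condition (A2) affects only lower-order terms, as discussed in Section 4.

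The history $\mathcal H_t$ records all actions, channel states and jammed sets up to slot $t$. The jammers know $\mu$, the SUs' programs and $\mathcal H_{t-1}$ when they choose $S_t$, and they may randomize. This includes the jammers of [1], who see only their own channels.

A *profile* $x=(x^1,\dots,x^N)$ lists $N$ distributions on $\{0,1,\dots,K\}$, where $0$ means silence. Define

$$w_k(x)=\sum_n x^n_k\prod_{m\ne n}(1-x^m_k),\qquad f_\mu(x,S)=\sum_{k\in[K]\setminus S}\mu_kw_k(x),\qquad V(\mu)=\max_x\min_{|S|\le J}f_\mu(x,S).$$

A maximizer is called *optimal for* $\mu$. Note that $0\le w_k\le1$ and $\sum_kw_k\le N$. Hence $V$ is nondecreasing and 1-Lipschitz in each $\mu_k$. Jamming the $J$ best channels shows that $V\le N\mu_{(J+1)}$.

Let $r_t$ be the expected number of successes in slot $t$ given $\mathcal H_{t-1}$. The regret is

$$\mathcal R_T=\sum_{t=1}^T\big(V(\mu)-r_t\big).$$

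Informed SUs secure $V$ by repeating an optimal profile. The next lemma shows that they cannot secure more.

**Lemma 1.** *Given $\mathcal H_{t-1}$, the SUs act in slot $t$ independently, according to a profile $x_t$ determined by $\mathcal H_{t-1}$ and their programs. Hence the jammers can enforce $r_t\le V(\mu)$ in every slot.*

**Proof:** A history determines each SU's observations. The event that this history occurs is therefore an intersection of one condition on each SU's coins and one condition on the remaining randomness. Conditioning on it keeps the SUs' coins independent, with laws that depend only on the history and the programs. The jammers choose a set minimizing $f_\mu(x_t,\cdot)$. ∎

We use the following form of Freedman's inequality [16]. Let $Y_t$ be a sum of adapted increments in $[0,1]$, and let $M_t$ be the sum of their conditional means. For $v\ge\lambda>0$,

$$\Pr\big(\exists t:\ M_t\le v,\ |Y_t-M_t|>2\sqrt{v\lambda}\big)\le2e^{-\lambda}.\tag{2}$$

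This follows from the one-sided bound $\exp(-a^2/(2v+2a/3))$ for a deviation $a$, since the conditional variances sum to at most $M_t$. Unless an instance is fixed, $O(\cdot)$ hides only absolute constants.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\Lambda$ | $\lceil5\ln(KT)\rceil$ |
| common cycle | $K$ slots in which all SUs select channels $1,\dots,K$ in order, and so see the same channel states |
| round | $N$ slots; in the $h$-th, the SU of rank $n$ takes *role* $r\equiv n+h\pmod N$ |
| $W_T$ | $N\sqrt{KT\Lambda}+N^4K\Lambda^3+NK^2\Lambda^2/\theta$ |

## 3 Known Number of Users and Jammers

In this section the SUs know $N$, $J$ and distinct ranks in $[N]$. The jammers are unrestricted from the first slot.

### 3.1 SU Algorithm: CAJ

The algorithm first tries to certify that an optimal profile varies smoothly with the means.

**Definition 1.** Let $D\ge2$ be an integer. A closed box $B\subseteq[0,1]^K$ is *$D$-regular* if there are sets $A_1,\dots,A_N\subseteq\{0,\dots,K\}$ and a map $\phi$ from $B$ to profiles with the following properties. Here $U=\bigcup_rA_r\setminus\{0\}$, and norms are Euclidean.

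1. For $\mu'\in B$, the profile $\phi(\mu')$ is optimal for $\mu'$. Its $r$-th distribution lies in the set $\mathcal X_r$ of distributions on $A_r$ whose entries are all at least $1/D$.
2. $\|\phi(\mu')-\phi(\mu'')\|^2\le D^2\sum_{k\in U}(\mu'_k-\mu''_k)^2$ for all $\mu',\mu''\in B$.
3. If $A_r=\{k\}$ with $k\neq0$, then no other $A_m$ contains $k$.

Write $B(\mu,a)=\{\mu'\in[0,1]^K:\|\mu'-\mu\|_\infty\le a\}$. Let $D(\mu)$ be the least $D$ for which $B(\mu,2/D)$ is $D$-regular, or $\infty$ if there is none. All choices made from common data, such as that of $\phi$, follow a rule fixed in advance.

**Algorithm 1: CAJ**

1. For $j=2,3,\dots$, as long as $N^4Kj^{10}\Lambda\le T$: bring the number of common cycles up to $j^2\Lambda$ and compute the empirical means $\hat\mu$. If $B(\hat\mu,1/j)$ is $j$-regular, run TR on it with $D=j$ until the end.
2. If no box was accepted, run OE until the end.

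**Subroutine 1: TR (Tracking).** Put $\kappa=10ND^2$ and $o^r_k(x)=\sum_{m\ne r}x^m_k/(1-x^m_k)$. Each SU stores its own vector $x^r\in\mathcal X_r$ for every role $r$. In round $s=1,2,\dots$ it does the following.

1. For each $k\in U$, let $r$ be the first role with $k\in A_r$. Estimate $\mu_k$ by averaging $X_k\mathbf 1\{k\text{ selected}\}/x^r_k$ over the earlier slots spent in that role. Fill in missing estimates arbitrarily, project onto $B$, and apply $\phi$. Call the resulting profile $y$.
2. In role $r$, draw an action from $x^r$. After a success on channel $k$, let $\hat G$ have the single nonzero entry $\hat G_k=(1-o^r_k(y))/x^r_k$. Otherwise let $\hat G=0$.
3. Replace $x^r$ by the Euclidean projection onto $\mathcal X_r$ of
$$x^r+\frac{2}{\kappa s}\big(\hat G+\kappa(y^r-x^r)\big).$$

**Subroutine 2: AG (Agreement).** Each SU has an integer input. The common parameters are channels $c_1,\dots,c_{J+1}$, estimates $\omega_i$ of their means, and a positive integer $\lambda$. Put

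$$\omega=\min_i\omega_i,\qquad \alpha=\frac1{32N},\qquad L=\lceil2^{17}N^3\lambda/\omega\rceil .$$

Encode the input modulo 4 by the Gray code $00,01,11,10$. For each of the two bits, SU $n$ initializes $b_n$ to that bit and repeats the following $2\lambda$ times.

1. *Vote, for $L$ slots.* If $n\le J+1$ and $b_n=1$, call $c_n$ the *post* of SU $n$. In each slot, with probability $\alpha$, the SU probes by transmitting on a uniformly chosen $c_i$. Otherwise it transmits on its post, or is silent if it has none. Its score starts at $0$, and each success on a channel $c_i$ other than its post adds $(J+1)/(\alpha L\omega_i)$.
2. *Coin.* Run $\lceil1/\theta\rceil$ common cycles. The threshold is $1/8$ if the number of vacant slots seen is even, and $3/8$ otherwise.
3. Set $b_n=1$ if the score is below the threshold, and $b_n=0$ otherwise.

The SU outputs the integer within distance 1 of its input that has the resulting code, or its input if there is none. AG lasts $T_A=4\lambda(L+K\lceil1/\theta\rceil)$ slots.

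**Subroutine 3: OE (Optimistic Exploration).**

1. Run fresh common cycles until $J+1$ channels have each been seen vacant at least $24\Lambda$ times. Use these channels, their empirical means and $\lambda=\Lambda$ as the parameters of AG.
2. Set $u_k=1$, $m_k=0$ and $\bar m_k=\Lambda$ for all $k$. Then repeat steps 3 and 4.
3. Play one round of a profile $x$ optimal for $u$, and add $\ell_k=\sum_rx^r_k$ to $m_k$. Each SU keeps a count $Y_k$ of the slots of such rounds in which it selected $k$ and found it vacant.
4. For each $k$ with $m_k\ge2\bar m_k$, set $\bar m_k=m_k$ and $\rho=3\sqrt{\Lambda/m_k}$. Run AG on the input $\lfloor Y_k/(2\rho m_k)\rfloor$. If its output is $i$, set $u_k=\min\{1,(2i+3)\rho\}$.

### 3.2 Analysis of CAJ

**Lemma 2.** *$D(\mu)<\infty$ outside a semialgebraic set of dimension less than $K$.*

**Proof:** Suppose one SU transmits on $k$ with probability 1. Moving the other SUs' mass from $k$ to silence decreases no $w_{k'}$. So every $\mu$ has an optimal profile whose supports satisfy property 3.

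We use two standard facts [17, Chs. 6–7]. A semialgebraic set with nonempty fibres has a semialgebraic section. Outside a closed semialgebraic set of lower dimension, finitely many given semialgebraic functions are $C^2$ and have locally constant signs.

The first fact gives a semialgebraic choice $\phi_0$ of such profiles. By the second, each $\mu$ outside an exceptional set is interior to a box $B$ on which $\phi_0$ is Lipschitz, has constant supports $A_r$, and has its positive entries bounded away from zero.

If $\mu',\mu''\in B$ agree on $U$, then $\phi_0(\mu')$ earns the same under both vectors, and so does $\phi_0(\mu'')$. Hence $V(\mu')=V(\mu'')$, and both profiles are optimal for both vectors. Therefore $\phi(\mu')=\phi_0(\mu'_U,\mu_{U^c})$ has properties 1–3 for all large $D$. Sub-boxes inherit these properties. ∎

**Lemma 3.** *If $\mu\in B$, the expected regret of TR over any horizon up to $T$ is at most $30N^3KD^5(1+\ln T)$.*

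**Proof:** Fix $h$ and consider the $h$-th slot of each round. Each role is held by the same SU in all these slots. Let $x_s$ be the profile played in round $s$, and put $x^*=\phi(\mu)$ and $e_s=x_s-x^*$. Let $\xi_r=\|y-x^*\|$ for the profile $y$ of the SU holding role $r$, and let $\Xi=\sum_r\xi_r^2$.

The terms averaged in step 1 have conditional mean $\mu_k$ and conditional second moment at most $D$. Each estimate thus has mean squared error at most $2D/s$. By property 2,

$$\mathbb E\,\Xi\le2NKD^3/s.\tag{3}$$

Condition on the past and on the current jammed set $S$, and write $\mathbb E'$ for this expectation. Let $G$ be the gradient of $f_\mu(\cdot,S)$ at $x_s$. The mixed second derivatives of $w_k$ lie in $[-2,1]$, and the pure ones vanish. Taylor's formula gives

$$V-f_\mu(x_s,S)\le f_\mu(x^*,S)-f_\mu(x_s,S)\le-\langle e_s,G\rangle+N\|e_s\|^2.\tag{4}$$

Let $k\in A_r\setminus\{0\}$. By property 3, every profile $x$ in $\prod_m\mathcal X_m$ has $x^m_k\le1-1/D$ for $m\ne r$. Differentiating $w_k$, we find

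$$G^r_k=\mu_k\mathbf 1\{k\notin S\}\prod_{m\ne r}(1-x^m_{s,k})\,\big(1-o^r_k(x_s)\big),$$

and $G^r_0=0$. The mean of $\hat G_k$ is the same expression with $o^r_k(y)$ in place of $o^r_k(x_s)$. The function $z/(1-z)$ is $D^2$-Lipschitz on $[0,1-1/D]$. So the bias of $\hat G$ on $A_r$ has norm at most

$$D^2\sqrt N\,\|y-x_s\|\le D^2\sqrt N\,(\|e_s\|+\xi_r).$$

Summed over the roles, the inner products of these biases with $e^r_s$ are at most

$$ND^2\big(\tfrac32\|e_s\|^2+\tfrac12\Xi\big)=\tfrac{\kappa}{10}\big(\tfrac32\|e_s\|^2+\tfrac12\Xi\big).$$

The inner products of $\kappa(y^r-x^r_s)$ with $e^r_s$ sum to at most $\frac\kappa2(\Xi-\|e_s\|^2)$. Finally, $\|\hat G\|\le ND^2$, so each update direction has squared norm at most $(\kappa/10+\sqrt2\kappa)^2\le3\kappa^2$.

Projection does not increase the distance to $x^*$. Expanding the square yields

$$\frac{\kappa s}4\big(\mathbb E'\|e_{s+1}\|^2-\|e_s\|^2\big)\le\langle e_s,G\rangle-\frac{7\kappa}{20}\|e_s\|^2+\kappa\Xi+\frac{3N\kappa}s .$$

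Combine this with (4) and $N\le\kappa/10$ to get

$$V-f_\mu(x_s,S)\le\frac\kappa4\Big((s-1)\|e_s\|^2-s\,\mathbb E'\|e_{s+1}\|^2\Big)+\kappa\Xi+\frac{3N\kappa}s .$$

In expectation the first term telescopes to a nonpositive number. By (3), the others sum to at most $3\kappa NKD^3(1+\ln T)$. Summing over the $N$ values of $h$ proves the lemma. ∎

**Lemma 4.** *Suppose $\omega_i/2\le\mu_{c_i}\le2\omega_i$ for all $i$, and the inputs of AG differ by at most 1. Against every jammer, with probability at least $1-10N\lambda e^{-\lambda}$, all SUs output the same integer, and it is one of the inputs.*

**Proof:** For one vote, put

$$\Phi=\frac1L\sum_t\sum_{i=1}^{J+1}\frac{\mu_{c_i}}{\omega_i}\,\mathbf 1\{c_i\notin S_t\}\,(1-b_i).$$

Condition each slot on the past and on $S_t$. The conditional means of the score increments of SU $n$ then sum to the same expression with $1-b_i$ replaced by a number $a_{ni}$. This number is $0$ if $c_i$ is the post of SU $n$. Otherwise it is the probability that no other SU transmits on $c_i$.

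If $b_i=0$, then $a_{ni}\ge1-N\alpha/(J+1)$. If $b_i=1$, then $a_{ni}\le\alpha\le N\alpha/(J+1)$. The sum of conditional means is therefore within $2N\alpha=1/16$ of $\Phi$.

Multiplied by $\alpha L\omega/(J+1)$, the score increments lie in $[0,1]$ and have conditional means at most $2\alpha\omega$. Apply (2) with $v=2\alpha\omega L$. Except with probability $2e^{-\lambda}$, the score differs from the sum of its conditional means by at most

$$N\sqrt{8\lambda/(\alpha\omega L)}<1/16.$$

Call the vote *accurate* if this holds for every SU. All scores are then at distance less than $1/8$ from $\Phi$.

If all bits are 1, then $\Phi=0$. If all bits are 0, then $\Phi\ge1/2$, because the jammers miss one of the $J+1$ channels in every slot. So an accurate vote preserves unanimous bits.

In general, one of the two thresholds is at distance at least $1/8$ from $\Phi$. If the coin selects it after an accurate vote, the bits become unanimous. The coin is tossed after $\Phi$ is determined, and jamming does not affect it. By (A2), each outcome has probability at least

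$$\tfrac12\big(1-(1-2\theta)^{\lceil1/\theta\rceil}\big)\ge\tfrac12(1-e^{-2})>0.43 .$$

Thus all $2\lambda$ coins select a wrong threshold with probability at most $0.57^{2\lambda}\le e^{-\lambda}$. Over both bits, the failure probability is at most $(8N\lambda+2)e^{-\lambda}$.

Gray codes of consecutive integers differ in one bit, and unanimous bits are preserved. The agreed code is therefore the code of an input, and every SU decodes it to that input. ∎

**Lemma 5.** *The expected regret of OE over any horizon up to $T$ is $O(W_T)$.*

**Proof:** We may assume $\mu_{(J+1)}>0$, since otherwise $V=0$. We exclude three kinds of failure.

- After some number $n$ of cycles in step 1, a vacancy count differs from $n\mu_k$ by more than $2\sqrt{\Lambda\max\{n\mu_k,\Lambda\}}$.
- At the end of a round with $m_k\ge\Lambda$, some SU has $|Y_k-\mu_km_k|>3\sqrt{\Lambda m_k}$.
- A call of AG fails although the hypotheses of Lemma 4 hold.

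The first is controlled by (2). So is the second: the conditional means of the increments of $Y_k$ sum to $\mu_km_k$, and we take a union bound over the possible values $v=\lceil m_k\rceil\le T$. Each channel causes at most $\Lambda$ calls of AG. The total failure probability is $O(K^3T)e^{-\Lambda}$, which contributes $O(1)$ to the regret.

*Step 1.* A count of at least $24\Lambda$ forces $n\mu_k\ge16\Lambda$. The count is then between $n\mu_k/2$ and $3n\mu_k/2$, so the estimates $\omega_i$ satisfy Lemma 4. The step ends within $49\Lambda/\mu_{(J+1)}$ cycles, which gives $\omega\ge\mu_{(J+1)}/3$.

Since $V\le N\mu_{(J+1)}$, step 1 costs $O(NK\Lambda)$. For the same reason, the calls of AG cost

$$K\Lambda\cdot O(N^4\Lambda^2+NK\Lambda/\theta)$$

in total.

*The rounds.* At an update, every SU has $|Y_k/m_k-\mu_k|\le\rho$, so the inputs of AG differ by at most 1. The common output $i$ satisfies $2i\rho\le Y_k/m_k<(2i+2)\rho$ for some SU. By induction, all SUs always hold the same $u$, and

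$$0\le u_k-\mu_k\le\min\big\{1,\,12\sqrt{\Lambda/\bar m_k}\big\}.$$

In each slot of a round, optimality of $x$ for $u$ gives

$$V(\mu)\le V(u)\le f_u(x,S_t)\le f_\mu(x,S_t)+\sum_k(u_k-\mu_k)\ell_k .$$

Consider a period during which $\bar m_k$ is constant. Its last round has $\ell_k\le N$, and the values of $\ell_k$ in its other rounds sum to at most $2\bar m_k$. There are at most $\Lambda$ periods, and $\bar m_k$ at least doubles from one to the next.

Hence channel $k$ contributes $O(N\sqrt{\Lambda m_k}+N^2\Lambda)$, where $m_k$ is its final value. Since $\sum_km_k\le T$, the Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 1.** *For every $\mu$, every jamming strategy and every $T'\le T$, CAJ satisfies $\mathbb E\mathcal R_{T'}=O(W_T)$. If $D=D(\mu)<\infty$, which holds for almost every $\mu$, then also*

$$\mathbb E\mathcal R_{T'}=O(N^5KD^{10}\Lambda).$$

*The last bound improves to $O(N^3KD^5\Lambda)$ once $T\ge N^4KD^{10}\Lambda$.*

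**Proof:** By Hoeffding's inequality, $\mu$ lies in every box examined, except with probability $2KTe^{-2\Lambda}$. That event contributes $O(1)$.

The common cycles up to stage $j$ cost at most $NKj^2\Lambda$. By Lemma 3, running TR from stage $j$ costs $O(N^3Kj^5\Lambda)$. The loop condition gives $N^3Kj^5\Lambda\le N\sqrt{KT\Lambda}$. Together with Lemma 5, this proves the first bound.

If $T\ge N^4KD^{10}\Lambda$, stage $D$ is allowed. Its box lies in $B(\mu,2/D)$, so TR starts at a stage $j\le D$. For smaller $T$, the regret is at most $NT\le N^5KD^{10}\Lambda$. ∎

## 4 Unknown Number of Users and Jammers

We now return to the setting of [1], where the SUs run identical programs and know neither $N$ nor $J$. Given $\epsilon,\delta\in(0,1)$, put

$$\lambda=\lceil2\ln(100K/\delta)\rceil,\qquad \Gamma=\lambda+\ln T,\qquad L_0=K\lceil\lambda/\theta\rceil,$$

$$T_0=6KL_0,\qquad T_C=T_0+K\lceil8\lambda/\epsilon^2\rceil .$$

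A larger $T_C$ is also allowed. Our only hypothesis on the jammers is the following.

**(H)** In the first $T_0$ slots, the sets $S_t$ are independent uniformly random $J$-subsets of $[K]$.

The jammers of [1] behave in this way for at least $16e^2K^2\theta^{-1}\ln(12K/\delta)$ slots, which exceeds $T_0$.

We call the jammers *prescribed* if, in addition, after slot $T_C$ they attack independent uniform $J$-subsets of the $N$ best channels. These are the coordinated jammers of [1] once their own estimates are correct.

### 4.1 SU Algorithm: CAJ-U

CAJ-U runs the two subroutines below in order and then starts CAJ. *Seat* $s\in\{0,\dots,K-1\}$ denotes the channel congruent to $s+t$ modulo $K$ in slot $t$.

**Subroutine 4: ID (Identification).**

1. For $KL_0$ slots, an SU without a seat tries a uniformly random seat, and keeps it after a success. An SU with a seat transmits there.
2. Run blocks $b=0,\dots,K-1$ of $L_0$ slots each. In block $b$, the owner of seat $s$ puts $s'=(b-s)\bmod K$ and transmits in seat $\min\{s,s'\}$. If $s'\ne s$ and it has no success, it marks $s'$ as occupied. The occupied seats, including its own, give $N$ and its rank.
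3. Transmit in the own seat for $4KL_0$ slots. Estimate $J$ by rounding $K$ times the fraction of transmissions that failed.

**Subroutine 5: BR (Best Response).**

1. Run common cycles until slot $T_C$ and compute $\hat\mu$. Set $q_k=J/N$ on the $N$ empirically best channels and $q_k=0$ elsewhere. Put $\hat\nu_k=(1-q_k)\hat\mu_k$. If $\hat\nu_{(N)}-\hat\nu_{(N+1)}\le\epsilon/2$, start CAJ at once. Otherwise let $A=\{a_1,\dots,a_N\}$ be the channels with the largest $\hat\nu_k$.
2. SU $n$ transmits on $a_n$ until it is *alarmed*. This happens when, over some interval of $\tau$ slots spent there,
$$\#\text{failures}-q_{a_n}\cdot\#\text{vacant slots}>\sqrt{\tau\Gamma}.$$
3. Once alarmed, it transmits on each of the other channels of $A$ for $\tau_0=\lceil65\Gamma/\epsilon^2\rceil$ slots.
4. Time is divided into frames of $T_F=\max\{N\tau_0,T_A\}$ slots, where AG uses $c_i=a_i$, $\omega_i=\hat\mu_{a_i}$ and $\lambda$. An SU alarmed in frame $i_n$ sets $z_n=i_n$. It runs AG on $z_n$ at the start of each of the frames $i_n+2,\dots,i_n+5$. It replaces $z_n$ by the output only in frames $i_n+3$ and $i_n+4$. It starts CAJ at the beginning of frame $z_n+7$.

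### 4.2 Analysis of CAJ-U

**Lemma 6.** *Under (H), ID gives all SUs distinct ranks and the correct $N$ and $J$, except with probability $5Ke^{-\lambda}$.*

**Proof:** Each channel is unjammed with probability $1-J/K\ge2/K$.

In step 1, an unseated SU acquires a given free seat, currently on channel $k$, with conditional probability at least $2\mu_k/(eK^2)$. If it is never seated, at least two seats stay free throughout. By (A1), its conditional success probabilities then sum to at least $4\lambda/e>\lambda$. The indicator of no success so far, multiplied by the exponential of this running sum, is a supermartingale. So this event has probability at most $e^{-\lambda}$.

In step 2, an occupied seat $s'$ is always marked. If $s'$ is free, no other SU uses the seat $\min\{s,s'\}$. It is then marked wrongly with probability at most $\exp(-2\theta L_0/K)\le e^{-2\lambda}$.

In step 3, Chernoff's bound gives each SU at least $2K^2\lambda$ transmissions, except with probability $e^{-\lambda}$. They fail independently with probability $J/K$. By Hoeffding's inequality, rounding is wrong with probability at most $2e^{-\lambda}$. A union bound completes the proof. ∎

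**Lemma 7.** *Let $q_k=J/N$ on some $N$ channels and $q_k=0$ elsewhere, and put $\nu_k=(1-q_k)\mu_k$. If $\nu_{(N)}>\nu_{(N+1)}$, then $\sum_{i\le N}\nu_{(i)}\ge V(\mu)$. The inequality is strict when the $\mu_k$ are distinct.*

**Proof:** Let $x$ be optimal, and jam a uniform $J$-subset of the support of $q$. This gives

$$V\le\sum_k\nu_kw_k(x)\le\sum_{i\le N}\nu_{(i)}.$$

Equality forces $w(x)$ to be the indicator of the set $A$ of the $N$ largest $\nu_k$. Then $V$ is the sum of the $N-J$ smallest means in $A$. For distinct means, this is less than $(1-J/N)\sum_{k\in A}\mu_k\le\sum_{k\in A}\nu_k$, a contradiction. ∎

For distinct means, let $\sigma>0$ be the smallest of the finitely many differences in Lemma 7.

**Theorem 2 (main theorem).** *Let the jammers satisfy (H) and be otherwise arbitrary. Put*

$$R_0=NT_C+N^2\epsilon^{-2}\ln T+N^4\lambda^2/\epsilon .$$

*There is an event $\mathcal E$ of probability at least $1-\delta$ for which CAJ-U has the following properties.*

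*(a) Suppose the jammers are prescribed, and let $\nu_k$ be the probability that channel $k$ is vacant and unjammed after slot $T_C$. If $\mu_{(N)}-\mu_{(N+1)}>\epsilon$ and $\nu_{(N)}-\nu_{(N+1)}>\epsilon$, then on $\mathcal E$,*

$$T\sum_{i\le N}\nu_{(i)}-\sum_{t\le T}r_t\le NT_C .$$

*(b) For every $\mu$, with no gap condition,*

$$\mathbb E[\mathcal R_T\mathbf 1_{\mathcal E}]=O\big(R_0+N\sqrt{T\lambda}+W_T\big).$$

*(c) If the $\mu_k$ are distinct and $D(\mu)<\infty$, which holds for almost every $\mu$, then*

$$\mathbb E[\mathcal R_T\mathbf 1_{\mathcal E}]=O\big(R_0+N^2\Gamma/\sigma+N^5KD(\mu)^{10}\Lambda\big).$$

The bound in (a) has the order (1). The benchmark of [1] is $TN$ times an average of $\nu_k$ over at least $N$ channels, so it is at most the benchmark in (a). For a fixed instance and fixed $\epsilon$, the bound in (c) is $O(\log T+\log^2(1/\delta))$.

**Proof:** Let $\mathcal E$ be the event that none of the following statements fails before CAJ starts.

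1. ID is correct, and $\|\hat\mu-\mu\|_\infty\le\epsilon/4$ in BR.
2. On every channel $k$ and every interval of $\tau$ slots, the number of vacancies is within $\sqrt{\tau\Gamma}$ of $\mu_k\tau$.
3. For every $\tau$, the number of successes in the $\tau$ slots after $T_C$ exceeds the corresponding sum of $r_t$ by at most $N\sqrt{\tau\Gamma}$.
4. The runs of AG in which all SUs take part satisfy the conclusion of Lemma 4. We show below that there are at most three, and that they meet its hypotheses.
5. Under the hypotheses of (a), no SU is alarmed.

By Lemma 6 and Hoeffding's inequality, item 1 fails with probability at most $7Ke^{-\lambda}$. The Hoeffding–Azuma inequality bounds the failure of items 2 and 3 by $(2KT^2+T)e^{-2\Gamma}$. Item 4 contributes $30N\lambda e^{-\lambda}\le0.3\delta$.

Under the hypotheses of (a), item 1 implies that $q$ is the true vector of jamming probabilities. Until the first alarm, the alarm statistic is then a sum of independent centered variables, each with range of length at most 1. Item 5 therefore contributes at most $NT^2e^{-2\Gamma}$. The total is less than $\delta$.

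*Proof of (a).* Item 1 gives $\hat\nu_{(N)}-\hat\nu_{(N+1)}>\epsilon/2$ and identifies the $N$ largest $\nu_k$. The SUs occupy these channels from slot $T_C+1$ onward.

*Proof of (b) and (c).* Work on $\mathcal E$. The first $T_C$ slots cost at most $NT_C$. If CAJ starts immediately, Theorem 1 finishes the proof.

Otherwise put $\nu_k=(1-q_k)\mu_k$. By item 1, $\nu$ satisfies the hypothesis of Lemma 7 and $A$ is its top set. For $a\in A$ we also have $\nu_a>\epsilon/4$, $\hat\mu_a>\epsilon/2$ and $\hat\mu_a/2\le\mu_a\le2\hat\mu_a$.

Let $\tau$ be the number of slots after $T_C$ that precede the first alarm, or the horizon if there is no alarm. By the alarm rule and item 2, SU $n$ has at least $\nu_{a_n}\tau-2\sqrt{\tau\Gamma}$ successes in these slots. By item 3, their regret is at most

$$-\Big(\sum_{a\in A}\nu_a-V\Big)\tau+3N\sqrt{\tau\Gamma}.$$

By Lemma 7, this is at most $3N\sqrt{T\Gamma}$. For distinct means it is also at most $9N^2\Gamma/(4\sigma)$.

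Suppose the first alarm occurs in frame $i$. When the alarmed SU visits the channel $a$ of an SU not yet alarmed, every transmission there fails. Over the visit, the alarm statistic is at least

$$\nu_a\tau_0-\sqrt{\tau_0\Gamma}>\sqrt{\tau_0\Gamma}.$$

So all SUs are alarmed within $N\tau_0$ slots, and every $i_n$ lies in $\{i,i+1\}$.

All visits end by the end of frame $i+2$. All SUs take part in AG in frames $i+3$, $i+4$ and $i+5$, and outputs from other frames are discarded. Lemma 4 now applies three times:

- After frame $i+3$, every $z_n$ still lies in $\{i,i+1\}$.
- In frame $i+4$, every SU adopts the output, so the $z_n$ become equal.
- Frame $i+5$ preserves this common value.

Thus all SUs start CAJ together, in frame $i+7$ or $i+8$, after their last run of AG. The transition costs at most $8NT_F=O(R_0)$.

The event $\mathcal E$ is determined when CAJ starts. Conditional on the history at that time, Theorem 1 applies to the remaining slots. Adding the contributions proves (b) and (c). ∎

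**Discussion:** Three comments on the hypotheses are in order.

*The gap in $\nu$.* This condition is absent from the statements in [1], but some such condition is necessary even for their benchmark. Take $\mu_1=\dots=\mu_N=1/2$ and $\mu_{N+1}=(1-J/N)/2\pm\eta$, with the other means smaller. Let $\bar w$ be the time average of $w_{N+1}(x_t)$ after slot $T_C$.

Up to $O(NT_C)$, the regrets on the two instances are at least $\eta T(N/(N+1)-\bar w)$ and $\eta T\bar w$. For $\eta$ a small multiple of $T^{-1/2}$, Pinsker's inequality makes the laws of the two histories close. One of the regrets is then of order $\sqrt T$ with probability at least $1/3$, although the gap in $\mu$ is about $J/(2N)$.

*Uncoordinated jammers.* The uncoordinated jammers of [1] are handled by changing constants. In ID, invert $1-(1-1/K)^J$, whose consecutive values differ by at least $1/(eK)$, and lengthen step 3 to $30KL_0$ slots. In BR, put $q_k=1-(1-1/M)^J$ on the best $M=N+J-1\le K$ channels, and take the gap in $\mu$ at rank $M$. Since $q_k\le J/N$, the proofs are unchanged.

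*Condition (A2).* Without it, let each SU choose its threshold in AG by a private fair coin. Replace $\lambda$ by $\lambda+2N$ and use $2^N(\lambda+2N)$ iterations. In each iteration all SUs choose a good threshold with probability at least $2^{-N}$, so Lemma 4 still holds. Only the terms that pay for AG change, by a factor $2^{O(N)}$.

## 5 Worst-Case Jammers

### 5.1 Jammer Algorithm

A jammer who always best-responds reveals the sign of the SUs' errors, which helps them learn. Our jammer exploits those errors while changing its own behavior smoothly with $\mu$.

Fix a channel $k$ and all the other means. Write $v(s)$ and $f_s$ for $V$ and $f$ when $\mu_k=s$. Assume that

$$v\text{ is }C^2\text{ near some }s_0\in(0,1),\qquad v''(s_0)\ne0.\tag{5}$$

**Lemma 8.** *Under (5), there are a closed interval $I\subset(0,1)$ around $s_0$ and constants $c,C>0$ with the following property. For every profile $x$, there are $\psi\in I$, sets $S^0,S^1$ and a function $y:I\to[0,1]$ such that*

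$$v(s)-y(s)f_s(x,S^1)-(1-y(s))f_s(x,S^0)\ge c\,(s-\psi)^2\qquad(s\in I).$$

*Moreover, $y$ is either constant, or $C$-Lipschitz with values in $[c,1-c]$.*

**Proof:** Choose $d$ such that $0<\gamma\le|v''|\le M$ on $I'=[s_0-d,s_0+d]\subset(0,1)$. Put $c_1=\gamma d/4$. Let $I$ be centered at $s_0$, of length $\min\{d,c_1/(2M)\}$.

Let $S^1$ minimize $f_s(x,\cdot)$ among the admissible sets containing $k$, and let $S^0$ do so among the others. Neither choice depends on $s$. Put $h_j(s)=v(s)-f_s(x,S^j)$. Then

$$h_1'=v',\qquad h_0'=v'-w_k(x),\qquad \max\{h_0,h_1\}\ge0 .$$

If $v''>0$, the minimax theorem gives a constant $y$ with $yh_1+(1-y)h_0\ge0$ on $I$. This function is $\gamma$-strongly convex, so we take $\psi$ to be its minimizer on $I$.

Now let $v''<0$. Since $v$ is nondecreasing and 1-Lipschitz, $c_1\le v'\le1$ on $I$. If $h_1\ge0$ on $I$, take $y=1$ and $\psi=\min I$.

Otherwise let $\psi=\sup\{s\in I:h_1(s)<0\}$. Then $h_0\ge0$ on $[s_0-d,\psi]$. Strong concavity gives

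$$h_0(s)\ge\tfrac\gamma2(s-s_0+d)(\psi-s)\ge c_1(\psi-s)\qquad(s\in I,\ s\le\psi).\tag{6}$$

If $\psi=\max I$, take $y=0$.

In the remaining case, $h_1(\psi)=0$. Put $\alpha=v'(\psi)$ and $\beta=\max\{c_1,-h_0'(\psi)\}$, both of which lie in $[c_1,1]$. With $u=s-\psi$, we have on $I$

$$h_1(s)\ge\alpha u-Mu^2/2,\qquad h_0(s)\ge-\beta u-Mu^2/2 .$$

These follow from Taylor's formula, except for the second when $u<0$ and $\beta=c_1$, which is (6). Take $y(s)=(\beta+Mu)/(\alpha+\beta)$. It lies in $[c_1/4,1-c_1/4]$ and is $M/(2c_1)$-Lipschitz. It gives $yh_1+(1-y)h_0\ge Mu^2/2$. ∎

In slot $t$, the jammers apply Lemma 8 to the profile $x_t$ of Lemma 1. They attack $S^1$ with probability $y(\mu_k)$, and $S^0$ otherwise.

### 5.2 Analysis of the Jammers

**Theorem 3.** *Assume (5). There are $c',C'>0$ such that, for every $T\ge2$ and every algorithm that may know everything except $\mu_k=s$, these jammers keep each term of $\mathcal R_T$ nonnegative and ensure*

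$$\int_I\Pr{}_s\big(\mathcal R_T\le c'\ln T\big)^2\,ds\le C'T^{-1/3}.$$

So for all $s\in I$ outside a set of measure $O(T^{-1/6})$, the regret exceeds $c'\ln T$ with probability at least $1-T^{-1/12}$.

**Proof:** Let $\psi_t$ be the point that Lemma 8 assigns to $x_t$. It is a function of $\mathcal H_{t-1}$ that does not involve $s$. With $Z_s=\sum_t(s-\psi_t)^2$, we have $\mathcal R_T\ge cZ_s$.

Let $P_s$ be the law of the history. Let $Q$ be its law when, in each slot $t$, both $X_k(t)$ and $S_t$ are drawn as if $s=\psi_t$. The likelihood ratio $L_s=dP_s/dQ$ gains two independent Bernoulli factors in each slot. By Lemma 8, their product has conditional mean at most $\exp(C_1(s-\psi_t)^2)$ under $P_s$, for a constant $C_1$. Hence $\mathbb E_s[L_se^{-C_1Z_s}]\le1$.

Put $a=1/(8C_1)$ and $E_s=\{Z_s\le a\ln T\}$. By the Cauchy–Schwarz inequality,

$$P_s(E_s)^2\le\mathbb E_s[L_s\mathbf 1_{E_s}]\;Q(E_s)\le T^{1/8}Q(E_s).$$

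We have $Z_s\ge T(s-\bar\psi)^2$, where $\bar\psi$ is the average of the $\psi_t$. A given history therefore lies in $E_s$ only for $s$ in an interval of length $2\sqrt{a\ln T/T}$. So $\int_IQ(E_s)\,ds\le2\sqrt{a\ln T/T}$, and the theorem follows with $c'=ca$. ∎

Imposing (H) for a fixed number $T_0$ of slots changes $\mathcal R_T$ and $Z_s$ in this argument by bounded amounts. The logarithmic lower bound therefore holds under (H) as well.

For almost every $\mu$, either (5) holds in some coordinate or $V$ is linear near $\mu$. Indeed, by the facts used in Lemma 2, the only alternative is that all $\partial_k^2V$ vanish near $\mu$. Then $V$ is multilinear there and homogeneous of degree one, hence linear. The next result shows that (5) does occur.

**Proposition 1.** *Let $K\ge N+J$ and $\mu_1\ge\dots\ge\mu_K>0$. Put $H=\sum_{k\le J}1/\mu_k$, $a=\mu_{J+1}$ and $b=\mu_{N+J}$. If $aH<1$ and $b<a(1-bH)$, then*

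$$V=\sum_{k=J+1}^{N+J-1}\mu_k+b(1-aH).$$

*Thus (5) holds with $k=1$ on a nonempty open set of instances. If $K>N+J$, every algorithm has expected regret $\Omega(\sqrt T)$ on one of two instances in this region.*

**Proof:** Seat $N-1$ SUs on channels $J+1,\dots,N+J-1$. Let the last SU select each $k\le J$ with probability $a/\mu_k$, and channel $N+J$ otherwise. Every channel then yields at most $a$, so the jammers remove at most $Ja$. This secures the stated value.

Conversely, let the jammers attack all but one of the first $J+1$ channels. They spare $k\le J$ with probability $b/\mu_k$, and channel $J+1$ otherwise. The $N$ largest probabilities of being vacant and unjammed are then $a(1-bH),\mu_{J+2},\dots,\mu_{N+J}$. They sum to the stated value, which has negative second derivative in $\mu_1$.

For the last claim, fix an instance in the region with $\mu_{N+J-1}>b=\mu_{N+J+1}$ and all later means smaller. Let $V_0$ be its value, and keep the jamming distribution just described. Change $\mu_{N+J+1}$ to $b\pm\eta$. The values become $V_0+\eta(1-aH)$ and $V_0$, while $r_t\le V_0\pm\eta\,w_{N+J+1}(x_t)$.

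The two expected regrets thus sum to at least $\eta T(1-aH-\mathrm{TV})$, where TV is the total variation distance between the two laws of the history. Pinsker's inequality gives $\mathrm{TV}=O(\eta\sqrt T)$. Take $\eta$ to be a small multiple of $T^{-1/2}$. ∎

Finally, (H) cannot simply be deleted from Theorem 2, because a jammer can pose as an SU.

**Proposition 2.** *Let $K=12$, $N=6$, $J=5$ and $\mu_k=1/2$ for all $k$. Suppose the SUs run identical programs, which may depend on these parameters, and the jammers are unrestricted from the first slot. Then the jammers can force $\mathbb E\mathcal R_T\ge T/28$.*

**Proof:** Giving each SU two channels shows that $V\ge7/4$. Let one jammer run a seventh copy of the SUs' program. Let the other four best-respond to the seven copies, by a rule that depends only on $w$. We show that the seven copies then earn at most $2$ per slot in expectation. By symmetry the SUs earn at most $12/7=7/4-1/28$.

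Let $z$ be the fourth largest $w_k$. We need $\sum_k\min\{w_k,z\}-4z\le4$, which is immediate for $z\le1/2$. For $z>1/2$, put

$$\alpha=1-z,\qquad a=2z-1,\qquad \chi(u)=\min\{(u-\alpha)^+,a\}.$$

Write $\ell=\sum_nx^n_k$ and $u=\max_nx^n_k$ for a given channel $k$. We claim that

$$\min\{w_k,z\}\le a\ell+(1-a)\big(\alpha+\chi(u)\big).\tag{7}$$

This is clear if $u\ge z$ or $\ell\le\alpha$. Otherwise, bound $w_k$ by the probability $\pi=\frac12\big(1-\prod_n(1-2x_k^n)\big)$ that an odd number of copies transmit.

If $\alpha\le u<z$, then $\pi=u+(1-2u)\pi'$, where $\pi'\le\ell-u$ is the same probability for the other copies. Since $1-2u\le a$, this gives (7). If $u<\alpha<\ell$, move mass to the largest entry until it equals $\alpha$. This does not decrease $\pi$ and leaves the right side of (7) unchanged, so the previous case applies.

Each copy satisfies $\sum_k\chi(x^n_k)\le a$. This is clear if at most one entry exceeds $\alpha$, and otherwise the sum is at most $1-2\alpha=a$. Summing (7) over the channels gives at most

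$$7a+(1-a)(12\alpha+7a)=6+2a-a^2 .$$

Subtracting $4z=2+2a$ leaves at most $4$. ∎

## 6 Conclusions and Future Directions

The guarantee of [1] extends from one prescribed attack to every adaptive attack that follows the learning period. One algorithm keeps constant regret against the prescribed jammers and learns the max-min throughput against all others. Its regret is logarithmic for almost all channel statistics and of square-root order, up to logarithms, for all of them.

Several questions remain open. Our algorithms solve a nonconcave optimization problem and test boxes for regularity; we make no claim of computational efficiency and report no experiments. The dependence on $N$, $K$ and $D(\mu)$ has not been optimized. Our upper bounds cover jammers who observe only their own channels, but more than $V$ may be attainable against them. We also do not know the exact throughput that SUs without ranks can secure when (H) fails.

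## References

[1] S. Sawant, R. Kumar, M. K. Hanawal and S. J. Darak, "Learning to coordinate in a decentralized cognitive radio network in presence of jammers," arXiv:1803.06810, 2018.

[2] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits: a musical chairs approach," ICML, 2016.

[3] E. Boursier and V. Perchet, "SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits," NeurIPS, 2019.

[4] S. Mahesh, A. Rangi, H. Xu and L. Tran-Thanh, "Multi-player bandits robust to adversarial collisions," arXiv:2211.07817, 2022.

[5] A. Magesh and V. V. Veeravalli, "Heterogeneous multi-player multi-armed bandits robust to adversarial attacks," arXiv:2501.17882, 2025.

[6] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[7] S. Bubeck, Y. Li, Y. Peres and M. Sellke, "Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without," COLT, 2020.

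[8] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games and Economic Behavior*, vol. 21, 1997.

[9] B. O'Donoghue, T. Lattimore and I. Osband, "Matrix games with bandit feedback," UAI, 2021.

[10] A. Maiti, K. Jamieson and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[11] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812, 2026.

[12] M. O. Rabin, "Randomized Byzantine generals," FOCS, 1983.

[13] J. E. Burns and N. A. Lynch, "The Byzantine firing squad problem," *Advances in Computing Research*, vol. 4, 1987.

[14] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[15] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, vol. 30, 1984.

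[16] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
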